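# Polynomial Probability Cutoffs for Exposing Privacy Violations in Comparison-Based Laplace Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—DP-Sniper looks for violations of differential privacy (DP) while disregarding probabilities below a cutoff $c$. We study how small $c$ must be for *comparison-based* algorithms.** These add independent Laplace noise of scale at most $\lambda$ (where $\lambda\ge1$) to $n$ real inputs, all of which may change between neighbors, and return a function of the resulting order.

For fixed $\lambda,\xi,\omega$, we prove that an inverse-polynomial cutoff suffices: if no neighboring inputs show a privacy loss above $\xi$ at this cutoff, the algorithm is $(\xi+\omega)$-DP. A cutoff of $n^{-O(\lceil\lambda\xi\rceil)}$ already yields $(2\xi+\omega)$-DP.

We then show that the latter exponent is optimal up to a constant factor when $\lambda\ge100$ and $\lambda\xi\ge48$. For large $n$, we construct comparison-based algorithms that violate $3\xi$-DP, although every sound black-box test needs $n^{\Omega(\lambda\xi)}$ runs to refute their $\xi$-DP claim.

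***Index Terms*—differential privacy; differential distinguishability; $c$-power; sparse vector technique; lower bounds**

## I. Introduction

An algorithm $M$ is $\epsilon$-DP [1] if, for all neighboring inputs $(a,a')$ and all attacks (sets of outputs) $\mathcal S$, the *power*

$$\mathcal E(a,a',\mathcal S)=\ln\Pr[M(a)\in\mathcal S]-\ln\Pr[M(a')\in\mathcal S]$$

is at most $\epsilon$. Following Bichsel, Steffen, Bogunovic and Vechev [2], we call $M$ *$\xi$-differentially distinguishable* ($\xi$-DD) if some witness $(a,a',\mathcal S)$ has power at least $\xi$.

**The Cutoff.** Sampling says little about rare events. The tool DP-Sniper [2] therefore maximizes the *$c$-power*

$$\mathcal E^{\ge c}(a,a',\mathcal S)=\ln\max(c,\Pr[M(a)\in\mathcal S])-\ln\max(c,\Pr[M(a')\in\mathcal S]).$$

Its guarantees are relative to the best $c$-power, and leave open how far this is from the true privacy level. For arbitrary algorithms, no positive cutoff suffices [3]. The benchmarks in [2], however, are far from arbitrary. For one of them (SVT6), the authors suggest that a smaller $c$ would recover a witness that their tool misses.

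**This Work.** We determine what lowering $c$ can achieve on a class that contains SVT6 and several other benchmarks: algorithms that only compare Laplace-noised inputs. We place no bound on their running time or number of outputs.

For fixed noise and privacy parameters, every violation by a fixed margin is visible at inverse-polynomial probability on some neighboring inputs. In general, a polynomially small cutoff is also necessary. The exponent is governed by the product $\lambda\xi$ of noise scale and claimed privacy level. This product is 2 for ReportNoisyMax1 and 4 for SVT1 as evaluated in [2], whatever the input length.

**Key Insight.** An algorithm can make an output rare on one input, but an auditor is free to change the input. Suppose that no input shows a violation above the cutoff. We prove that any order can then be turned into one producing any given output by moving only $O(\lceil\lambda\xi\rceil)$ entries. This allows us to transport rare violations to inputs where they are frequent.

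**Main Contributions.** For comparison-based algorithms with fixed parameters, we prove:

- Completeness of $c$-power at an inverse-polynomial cutoff, up to any fixed additive error (Thm. 1, §IV).
- That $(\xi,\delta)$-DP with a suitable inverse-polynomial $\delta$ implies pure DP at nearly the same level, for the unmodified algorithm (Cor. 2).
- A construction that hides a violation from all sound black-box tests (Thm. 2, §V). For $\lambda\ge100$ and $\lambda\xi\ge48$, it shows that the cutoff needed for a factor-3 guarantee is $n^{-\Theta(\lambda\xi)}$.

## II. Problem Statement

### A. Comparison-Based Algorithms

Let $n\ge2$ and $\lambda\ge1$. For $x\in\mathbb R^n$ with distinct entries, $\operatorname{ord}(x)$ lists the indices by increasing value. We write $\operatorname{Lap}(s)$ for the distribution with density $e^{-|z|/s}/(2s)$, and assume exact real arithmetic.

**Definition 1.** An algorithm on inputs $a\in\mathbb R^n$ is *comparison-based* if

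$$M(a)=f(\operatorname{ord}(a+\nu)),$$

where $f$ is deterministic, the $\nu_i\sim\operatorname{Lap}(\lambda_i)$ are independent, and $0<\lambda_i\le\lambda$. Inputs $(a,a')$ are neighbors if $a'-a\in V$, for a fixed set $V\supseteq[-\frac12,\frac12]^n$.

**Example 1.** With $V=[-1,1]^n$, the class includes ReportNoisyMax1, Laplace top-$k$ selection, and noisy sorting.

It also includes SVT1, SVT4 and SVT6 [2, 4]. Treat the threshold as coordinate 1 and take $V=\{v:|v_i-v_1|\le1\text{ for all }i\}$. Adding a constant to all coordinates does not affect $M$, so any input can be shifted to have the prescribed threshold.

### B. Passing at a Cutoff

**Definition 2.** $M$ *passes at* $(\xi,c)$ if $\mathcal E^{\ge c}(a,a',\{b\})\le\xi$ for all neighbors $(a,a')$ and all outputs $b$.

We ask for which $c>0$ passing implies pure DP. Some restriction like Def. 1 is needed.

**Example 2.** Let $x=a+\nu$, with all scales equal to $\lambda$. Release the signs of $x_3,\dots,x_n$ if $|x_1-x_2|<\eta$, and $\bot$ otherwise. For $V=[-1,1]^n$, this algorithm is $\frac{n-2}{\lambda}$-DD. It still passes at any given $\xi,c>0$ once $\eta$ is small enough.

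## III. Overview

### A. Main Results

**Theorem 1** (Completeness of $c$-Power)**.** Let $\xi>0$, $K=\lceil\lambda\xi\rceil$, and $0<\omega\le\min(\xi,1)$. Suppose a comparison-based algorithm $M$ passes at $(\xi,c)$.

(a) If $c\le\left(\frac{\omega}{2n}\right)^{130K}$, then $M$ is $(2\xi+\omega)$-DP.

(b) If $c\le\left(\frac{\omega}{2nK}\right)^{CK^2\omega^{-1}\ln(2K/\omega)}$, where $C$ is a universal constant, then $M$ is $(\xi+\omega)$-DP.

**Theorem 2** (Hidden Violation)**.** Fix $\lambda\ge1$ and an integer $m\ge4$, and let $V=[-1,1]^n$. For all sufficiently large $n$, there is a comparison-based $M$ with all scales equal to $\lambda$ such that:

(a) For every $c\ge n^{3-m}$, every witness has $c$-power at most $12m/\lambda$. This includes randomized attacks, which contain each output with a chosen probability.

(b) $M$ is $(m/2)$-DD.

(c) Some $(12m/\lambda)$-DP algorithm, not necessarily comparison-based, is within total variation distance $n^{3-m}$ of $M$ on every input.

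Call a test *sound* if it rejects each $(12m/\lambda)$-DP algorithm with probability at most $1/3$. By (c) and a run-by-run coupling, a sound black-box test needs $n^{m-3}/3$ runs to reject $M$ with probability $2/3$. This holds even if it chooses inputs adaptively.

### B. Consequences

**Corollary 1** (Optimal Exponent)**.** Fix $\lambda\ge100$ and $\xi\ge48/\lambda$, and let $V=[-1,1]^n$. Let $c^\star$ be the supremum of all $c$ such that every comparison-based algorithm passing at $(\xi,c)$ is $3\xi$-DP. For large $n$,

$$n^{-131\lceil\lambda\xi\rceil}\le c^\star\le n^{-\lambda\xi/60}.$$

*Proof.* The first inequality follows from Thm. 1(a). For the second, apply Thm. 2 with $m=\lfloor\lambda\xi/12\rfloor\ge\lambda\xi/15$. Then $12m/\lambda\le\xi$, $m/2>3\xi$, and $m-3\ge m/4\ge\lambda\xi/60$. □

**Corollary 2** (Approximate Implies Pure)**.** For fixed $\lambda,\xi,\omega$ as in Thm. 1, there is a constant $p$ such that every comparison-based $(\xi,n^{-p})$-DP algorithm is $(\xi+2\omega)$-DP.

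*Proof.* Under $(\xi,\delta)$-DP, $\Pr[M(a)=b]\le e^\xi\Pr[M(a')=b]+\delta$. Hence $M$ passes at $(\xi+\omega,c)$ whenever $\delta\le\omega c$. Apply Thm. 1(b) at level $\xi+\omega$. □

**Finding the Attack.** Suppose $M$ is not $(\xi+\omega)$-DP, and take $c$ as in Thm. 1(b). On some input pair, a *single output* has $c$-power above $\xi$, so counting can replace the classifier.

Indeed, with probability $1-\alpha$, the empirical distribution function of $N$ samples has uniform error at most $\sqrt{\ln(2/\alpha)/(2N)}$ [5]. Thus $O((c\omega)^{-2})$ runs on this pair estimate all output probabilities within $c\omega/4$, with probability $0.99$. This determines every single-output $c$-power within $\omega/2$ and demonstrates $(\xi-\omega)$-DD.

**Finding the Inputs.** Thm. 1 does not locate the input pair, and no efficient black-box method can do so in general. Let $M_\pi$ return 1 if the noisy order is $\pi$, and 0 otherwise. For uniformly random $\pi$, a test with $q$ runs distinguishes $M_\pi$ from the constant algorithm 0 with advantage at most $q/n!$.

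## IV. Formal Guarantees

We now prove Thm. 1. Fix an output $b$ in the range of $f$, and write

$$\Pi=f^{-1}(b),\qquad \mathcal C=\{x:\operatorname{ord}(x)\in\Pi\},\qquad F(a)=\Pr[a+\nu\in\mathcal C],\qquad \ell=\ln(2n).$$

It suffices to bound $F(a)/F(a+v)$ for $v\in V$. Throughout, $c\le e^{-130K\ell}$, and distances are in the $\infty$-norm unless marked otherwise.

Passing has two immediate consequences. First,

$$F(a)>e^\xi c\ \text{ and }\ v\in V\quad\Longrightarrow\quad F(a)\le e^\xi F(a+v).\tag{1}$$

Second, for $t\ge1$, a distance of $t\lambda$ is covered by at most $3t\lambda$ steps of length at most $\frac12$. Therefore,

$$\|a-a'\|_\infty\le t\lambda\quad\Longrightarrow\quad F(a)\le e^{3Kt}\max(c,F(a')).\tag{2}$$

We first show that $F$ is at least inverse-polynomial on $\mathcal C$ (§IV-A, §IV-B). We then move arbitrary inputs close to $\mathcal C$ (§IV-C, §IV-D).

### A. From Orders to Inputs

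We use the classical self-decomposition of Laplace noise [6], together with two tail bounds proved in App. A.

**Lemma 1** (Splitting)**.** Let $0<\theta\le1$ and $Z\sim\operatorname{Lap}(\theta)$. Independently, let $R$ be 0 with probability $\theta^2$ and $\operatorname{Lap}(1)$ otherwise. Then $Y=Z+R\sim\operatorname{Lap}(1)$, and:

(i) $\Pr[|Z|>t\mid Y=y]\le e^{|y|-t}$ for $t\ge|y|$.

(ii) If $\theta=\frac12$, then $\Pr[|Z|>t\mid Y=y]\le2e^{-t}$ for all $y$ and $t\ge0$.

**Faces.** A *face* $\Phi$ is an ordered partition of the indices into blocks. We identify it with the set of orders that list these blocks in sequence. Splitting blocks yields *subfaces*. The face of a vector groups equal entries, in increasing order of value. The *density* of a face is $\rho(\Phi)=|\Pi\cap\Phi|/|\Phi|$.

**Lemma 2.** Let $x$ have face $\Phi$, and let its distinct values be at least $2\ell\lambda$ apart. If $\|y-x\|_\infty\le t\lambda$, then

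$$\rho(\Phi)\le4e^{3K(t+3\ell)}\max(c,F(y)).$$

*Proof.* By Lem. 1 with $\theta=\lambda_i/\lambda$, there is a vector $R$, independent of $\nu$, such that $Y=\nu+R$ has i.i.d. $\operatorname{Lap}(\lambda)$ entries. The event $\|Y\|_\infty<\ell\lambda$ has probability at least $\frac12$. Conditioned on it, $\operatorname{ord}(x+Y)$ is uniform on $\Phi$.

Given any such $Y$, Lem. 1(i) shows that $\|\nu\|_\infty\le2\ell\lambda$ with probability at least $1-ne^{-\ell}=\frac12$. Hence

$$\Pr\big[x+R+\nu\in\mathcal C,\ \|R\|_\infty\le3\ell\lambda\big]\ge\rho(\Phi)/4.$$

Some $r$ with $\|r\|_\infty\le3\ell\lambda$ therefore has $F(x+r)\ge\rho(\Phi)/4$. Apply Eq. (2). □

### B. Nonempty Faces Are Dense

**Lemma 3** (Density)**.** Every face that meets $\Pi$ has density at least $n^{-48K}$.

*Proof.* Let $k=12K$, and let $\Phi$ be a counterexample with the fewest orders. Every proper subface meeting $\Pi$ has density at least $n^{-4k}$.

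The face $\Phi$ has a block with more than one index. Split off the first index of this block under some order in $\Pi\cap\Phi$. This gives a proper subface that meets $\Pi$ and has at least $|\Phi|/n$ orders. Consequently, every subface $\Psi$ meeting $\Pi$, including $\Phi$ itself, satisfies

$$\rho(\Psi)\ge n^{-48K-1}.\tag{3}$$

**Step 1: Sorting Three Labels.** Let $\Psi$ be such a subface and $u\in\{-1,0,1\}^n$. We claim that there are $\sigma\in\Pi\cap\Psi$ and a set $J$ of at most $k$ indices such that, after deleting $J$, the vector $u$ is nondecreasing along $\sigma$ in each block of $\Psi$.

Suppose not. Choose $x$ with face $\Psi$, and set $y=x+24\ell\lambda u$. If $\operatorname{ord}(y+\nu)\in\Pi\cap\Psi$, then deleting

$$J=\{i:|\nu_i|\ge12\ell\lambda\}$$

leaves $u$ nondecreasing in each block. So $|J|>k$, an event of probability at most $(ne^{-12\ell})^{k+1}<e^{-132K\ell}$.

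As the gaps between the values of $x$ grow, $\Pr[\operatorname{ord}(y+\nu)\notin\Psi]$ tends to 0. For large gaps we thus have $F(y)\le e^{-130K\ell}$. Lem. 2 gives $\rho(\Psi)\le4(2n)^{-49K}$, contradicting Eq. (3).

**Step 2: Repairing an Arbitrary Order.** Let $\pi\in\Phi$, and choose $y$ with $\operatorname{ord}(y)=\pi$. For $\sigma\in\Pi\cap\Phi$, let $C_\sigma$ be the closed set of vectors that are nondecreasing along $\sigma$ in each block of $\Phi$. Let $z$ minimize $\|z-y\|_1$ over the union of these sets, say $z\in C_{\sigma_0}$. Let $d$ count the indices with $z_i\ne y_i$.

Split each block of $\Phi$ by increasing value of $z$. The resulting subface $\Psi$ contains $\sigma_0$. Apply Step 1 to $\Psi$ and $u=\operatorname{sign}(y-z)$, obtaining $\sigma$ and $J$. By changing $u$ only on $J$, we obtain $u'\in\{-1,0,1\}^n$ that is nondecreasing along $\sigma$ in each block of $\Psi$.

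For small $s>0$, we have $z+su'\in C_\sigma$. At least $d-k$ coordinates move closer to $y$ by $s$, and at most $k$ move away, each by at most $s$. Minimality of $z$ forces $d\le2k$.

The orders $\pi$ and $\sigma_0$ agree on the indices with $z_i=y_i$. So $\pi$ arises from $\sigma_0$ by removing and reinserting at most $2k$ indices.

**Step 3: Counting.** At most $(n^2)^{2k}$ orders arise in this way from one $\sigma_0$. Hence $|\Phi|\le n^{4k}|\Pi\cap\Phi|$, and $\Phi$ is not a counterexample. □

**Lemma 4** (Thickness)**.** $F(x)\ge e^{-60K\ell}$ for all $x\in\mathcal C$.

*Proof.* Round the entries of $x$ to the nearest multiple of $2\ell\lambda$. Rounding is monotone, so the face of the rounded vector contains $\operatorname{ord}(x)\in\Pi$. Lemmas 2 and 3 give

$$n^{-48K}\le4e^{12K\ell}\max(c,F(x)).$$

Thus $\max(c,F(x))\ge e^{-60K\ell}>c$. □

### C. Privacy up to a Factor of Two

*Proof of Thm. 1(a).* Let $\beta=\omega/4$, $t=\ln(2n/\beta)$, and $\ell'=\ln(2n/\omega)$. Note that $\ell\le\ell'$ and $t\le2\ell'$.

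Use Lem. 1 to write $\nu=Z+R$ with $Z_i\sim\operatorname{Lap}(\lambda_i/2)$. Since $\mathcal C$ is invariant under positive scaling and $2Z$ is distributed as $\nu$,

$$\Pr[a+\nu\in\mathcal C\mid R]=F(2a+2R).\tag{4}$$

Call $R$ *good* if $F(2a+2R)>e^\xi c$. Given any value of $\nu$, Lem. 1(ii) shows that $\|Z\|_\infty\le t\lambda$ with probability at least $1-\beta$. If also $a+\nu\in\mathcal C$, then $2a+2R$ is within $2t\lambda$ of a point of $\mathcal C$. By Lem. 4 and Eq. (2),

$$\max(c,F(2a+2R))\ge e^{-60K\ell-6Kt}\ge e^{-72K\ell'}>e^\xi c,$$

so $R$ is good. For $v\in V$, Eqs. (1) and (4) now give

$$(1-\beta)F(a)\le\mathbb E\big[F(2a+2R)\,\mathbf 1_{R\text{ good}}\big]\le e^\xi\,\mathbb E\,F(2a+v+2R)=e^\xi F(a+v/2).$$

Applying this twice yields $F(a)\le(1-\beta)^{-2}e^{2\xi}F(a+v)\le e^{2\xi+\omega}F(a+v)$. □

### D. Removing the Factor of Two

The factor two comes from rescaling the entire input. To avoid it, we move only coordinates whose noise is unusually large.

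For large enough $C$, the hypothesis of Thm. 1(b) implies that of (a), so $M$ is $3\xi$-DP. Set $A=70K$. Chaining as in Eq. (2) and using Lem. 4, we obtain

$$F(y)\ge e^{-At}\quad\text{if }t\ge\ell\text{ and }y\text{ is within }t\lambda\text{ of a point of }\mathcal C.\tag{5}$$

Define

$$P(L)=\sup\{\ln F(a)-\ln F(a+v)\;:\;v\in V,\ F(a)\ge e^{-L}\}.$$

The next lemma, proved in App. B, shows that squaring the probability bound adds little power.

**Lemma 5** (Doubling)**.** If $L\ge2$ and $\Lambda:=L/\ln(2nL)\ge4A$, then

$$P(2L)\le P(L)+5A^2\,\frac{\ln\Lambda}{\Lambda}.$$

*Proof of Thm. 1(b).* Choose $\Lambda_0=O(K^2\omega^{-1}\ln(2K/\omega))$ such that $\Lambda_0\ge4A$ and $20A^2\ln\Lambda_0/\Lambda_0\le\omega$. Then $L_0=3\Lambda_0\ln(2n\Lambda_0)$ satisfies $L_0/\ln(2nL_0)\ge\Lambda_0$.

For large enough $C$, we have $e^{-L_0}>e^\xi c$, so $P(L_0)\le\xi$ by Eq. (1). Doubling $L$ multiplies $\Lambda$ by at least $3/2$, and $\ln\Lambda/\Lambda$ is decreasing in this range. Therefore,

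$$\sup_LP(L)\le\xi+5A^2\sum_{j\ge0}\frac{\ln(1.5^j\Lambda_0)}{1.5^j\Lambda_0}\le\xi+20A^2\frac{\ln\Lambda_0}{\Lambda_0}\le\xi+\omega.$$

Since $F>0$ everywhere, this covers all neighbors. □

## V. Hiding a Violation

Next, we prove Thm. 2. Asymptotic notation refers to $n\to\infty$ with $m,\lambda$ fixed.

### A. Construction

**Intuition.** We encode a count by a bit whose local average drifts very slowly. The drift is visible only if many noisy values lie near the point at which we count. We release the bit only if $m$ markers fall into the same gap between these values, which is unlikely in exactly that situation.

**Coordinates.** Let $d=\lfloor(n-m)/(2m)\rfloor$ and $s_0=\lfloor d/\ln d\rfloor$. There are $m$ *markers* and $m$ groups of *ordinary* coordinates. Each group has $d$ red and $d$ blue members. Remaining coordinates are ignored.

**Encoding.** Let $\alpha(j)=\frac13$ for $j\le d-s_0$ and $\alpha(j)=\frac23$ for $j\ge d+s_0$, and interpolate linearly in between. For $j\ge0$, set

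$$w(j)=\Big\lfloor\sum_{0\le i\le j}\alpha(i)\Big\rfloor-\Big\lfloor\sum_{0\le i<j}\alpha(i)\Big\rfloor\in\{0,1\}.$$

Any three consecutive values of $w$ include both 0 and 1. Below $d-s_0$, the sequence has period 3 and mean $\frac13$. Above $d+s_0$, it has period 3 and mean $\frac23$.

**Algorithm $M$.**

1. Add independent $\operatorname{Lap}(\lambda)$ noise to all coordinates.
2. If an ordinary coordinate lies between two markers, return $\bot$.
3. For each group $g$, let $N_g$ count its red members below the markers plus its blue members above them.
4. Return $(w(N_1),\dots,w(N_m))$.

The following property of $w$ is proved in App. C. Here $B_s$ is the number of heads among $s$ fair coins.

**Lemma 6.** For $\chi\in\{w,1-w\}$, $j\ge0$, and $1\le s\le s_0$,

$$\tfrac s2\,\big|\mathbb E[\chi(j+1+B_{s-1})-\chi(j+B_{s-1})]\big|\le6\,\mathbb E\,\chi(j+B_s).$$

### B. No Visible Violation

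Write $F_b(a)=\Pr[M(a)=b]$. This function is continuously differentiable, since the noise density has an integrable weak gradient.

**Lemma 7.** Uniformly in $a$ and $b$,

$$\|\nabla F_b(a)\|_1\le\frac{11m}{\lambda}F_b(a)+o(n^{3-m}).$$

*Proof.* Every coordinate satisfies $|\partial F_b/\partial a_i|\le F_b/\lambda$, so the markers contribute at most $mF_b/\lambda$.

Condition on the noisy markers $x\in\mathbb R^m$. Let $x_-$ and $x_+$ be their minimum and maximum, and $\Delta=x_+-x_-$. Let $Q(x_-,x_+)$ be the conditional probability of $b$, so that $F_b=\mathbb EQ$.

**Case I: $b=\bot$.** Let $q_j$ be the probability that ordinary coordinate $j$ lies in $[x_-,x_+]$. Then

$$\sum_j\Big|\frac{\partial Q}{\partial a_j}\Big|\le\frac1\lambda\sum_jq_j\prod_{i\ne j}(1-q_i)\le\frac Q\lambda,$$

which suffices.

**Case II: $b\ne\bot$.** Let ordinary coordinate $j$ have density $\varphi_j$. It lies below $x_-$ with probability $l_j$ and above $x_+$ with probability $r_j$. Let $Q_j^-$ and $Q_j^+$ be the conditional probabilities of $b$ in these two cases. Since $Q=l_jQ_j^-+r_jQ_j^+$,

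$$\frac{\partial Q}{\partial a_j}=\varphi_j(x_+)Q_j^+-\varphi_j(x_-)Q_j^-,\qquad \frac{\partial Q}{\partial x_\pm}=\mp\sum_j\varphi_j(x_\pm)Q_j^\pm .$$

Put $g_j=\min(\varphi_j(x_-),\varphi_j(x_+))$ and $\psi(z)=\min(z/\lambda,1)$. As $\varphi_j(x_\pm)-g_j\le\psi(\Delta)\varphi_j(x_\pm)$,

$$\sum_j\Big|\frac{\partial Q}{\partial a_j}\Big|\le\psi(\Delta)\Big(\frac{\partial Q}{\partial x_-}-\frac{\partial Q}{\partial x_+}\Big)+\sum_jg_j|Q_j^+-Q_j^-|.\tag{6}$$

*First term.* Let $p$ be the density of $x$, and consider the bounded Lipschitz vector field $U_i(x)=\psi(x_i-x_-)$. Almost everywhere,

$$U\cdot\nabla_xQ=\psi(\Delta)\frac{\partial Q}{\partial x_+},\qquad \operatorname{div}U\le\frac m\lambda,\qquad U\cdot\nabla\ln p\le\frac m\lambda.$$

Since $p$ decays exponentially, integration by parts gives

$$-\mathbb E\Big[\psi(\Delta)\frac{\partial Q}{\partial x_+}\Big]=\mathbb E\big[Q\,(\operatorname{div}U+U\cdot\nabla\ln p)\big]\le\frac{2m}\lambda F_b.$$

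The field $U_i(x)=-\psi(x_+-x_i)$ handles $x_-$ in the same way. So the first term of Eq. (6) has expectation at most $4mF_b/\lambda$.

*Second term.* The Laplace density satisfies $\lambda g_j\le\min(l_j,r_j)$. We can therefore generate the position of each $j$ relative to the markers from an independent *state*:

| State | below | above | coin | inside |
|---|---|---|---|---|
| Probability | $l_j-\lambda g_j$ | $r_j-\lambda g_j$ | $2\lambda g_j$ | $1-l_j-r_j$ |

A coordinate in state "coin" goes below or above with equal probability. Given all states, let $D_j$ be the change in the probability of $b$ when coin $j$ is fixed to above rather than below. By the triangle inequality,

$$\sum_jg_j|Q_j^+-Q_j^-|\le\frac1\lambda\,\mathbb E\Big[\mathbf 1_{\text{none inside}}\cdot\frac12\sum_{\text{coins }j}|D_j|\ \Big|\ x\Big].$$

Given the states, the counts $N_g$ are independent shifted binomials. If there are at most $s_0$ coins, we apply Lem. 6 to each group. This bounds the half-sum by $6m$ times the conditional probability of $b$, so these states contribute at most $6mQ/\lambda$.

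For the other states, the half-sum is at most $n$. By unimodality, $1-l_j-r_j\ge g_j\Delta$, and hence

$$\mathbb E\Big[\mathbf 1_{\text{none inside}}\Big(1+\frac\Delta{2\lambda}\Big)^{\#\text{coins}}\ \Big|\ x\Big]=\prod_j(l_j+r_j+g_j\Delta)\le1.$$

Given $x$, the event that no coordinate is inside and more than $s_0$ are coins thus has probability at most $(1+\Delta/(2\lambda))^{-s_0}$.

Finally, $\Pr[\Delta\le\lambda y]\le y^{m-1}$, because all markers must lie within $\lambda y$ of the first. For $y=(\ln d)^3/d$, the other states therefore contribute at most

$$n\big(y^{m-1}+(1+y/2)^{-s_0}\big)=o(n^{3-m})$$

in expectation. Adding the contributions $m$, $4m$ and $6m$ proves the lemma. □

*Proof of Thm. 2(a) and (c).* Any attack has probability $F_{\mathcal S}=\sum_b\mathcal S(b)F_b$ with $\mathcal S(b)\in[0,1]$, and there are only $2^m+1$ outputs. For large $n$, Lem. 7 gives $\|\nabla\ln F_{\mathcal S}\|_1\le12m/\lambda$ wherever $F_{\mathcal S}\ge n^{3-m}$. So $\ln\max(c,F_{\mathcal S})$ is $(12m/\lambda)$-Lipschitz, which proves (a).

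For (c), return a uniformly random output with probability $n^{3-m}$, and run $M$ otherwise. Every output then has probability at least $n^{3-m}/(2^m+1)$, which absorbs the error term of Lem. 7. □

### C. The Hidden Violation

*Proof of Thm. 2(b).* Let $a$ be 1 on the blue coordinates and 0 elsewhere. Let $a'$ be 1 on the red coordinates and 0 elsewhere. By symmetry, the event $G$ that the output is not $\bot$ is equally likely under both inputs. We analyze the output conditioned on $G$.

**Locating the Markers.** The markers have law $\mu=\operatorname{Lap}(\lambda)$, and the ordinary coordinates cut the line into at most $n$ gaps. By convexity,

$$\Pr[G]=\mathbb E\sum_{\text{gaps }I}\mu(I)^m\ge n^{1-m}.$$

Given the first marker $x_1$, let $\Gamma$ be the $\mu$-mass of its gap. Since $md$ ordinary coordinates also have law $\mu$, we get $\Pr[\Gamma>z]\le2e^{-mdz/2}$. Thus $\Pr[G\mid x_1]=\mathbb E\,\Gamma^{m-1}=O(n^{1-m})$, uniformly in $x_1$. It follows that

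$$\Pr[|x_1|>T\mid G]=O(e^{-T/\lambda}),$$

uniformly in $T$ and large $n$.

Fix $T$. If $|x_1|\le T$ and $\Delta>n^{-1/2}$, then $\Pr[G\mid x]\le e^{-\Omega(\sqrt n)}$, which is negligible compared with $\Pr[G]$.

**Evaluating the Bits.** Condition on $G$ and on markers with $|x_1|\le T$ and $\Delta\le n^{-1/2}$. Let $H$ be the distribution function of $\mu$. Under $a$, the ordinary coordinates lie below the markers independently, with probabilities $H(x_1-a_j)+o(1)$. These are bounded away from 0 and 1, and

$$\mathbb EN_g=d\,\big(1+H(x_1)-H(x_1-1)+o(1)\big)=d+\Omega(d).$$

By Chebyshev's inequality, $N_g>d+s_0$ with probability $1-o(1)$. Moreover, $N_g\bmod3$ is asymptotically uniform, because $|\mathbb E\,e^{2\pi iN_g/3}|$ decays exponentially in $d$. So the $m$ output bits are independent, and each equals 1 with probability $\frac23+o(1)$.

Under $a'$, we instead have $\mathbb EN_g=d-\Omega(d)$, and this probability is $\frac13+o(1)$. All estimates are uniform over the markers considered. Letting $n\to\infty$ and then $T\to\infty$,

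$$\frac{\Pr[M(a)=(1,\dots,1)]}{\Pr[M(a')=(1,\dots,1)]}\longrightarrow2^m>e^{m/2}.\qquad\square$$

## VI. Related Work

### A. Goal: Detecting Rare Violations

**Limits of Testing.** Ding et al. [7] identify rare violations as a limitation of StatDP. Gilbert and McMillan [3, Thm. 10] prove that no black-box tester for pure DP has finite query complexity. Wang et al. [8] show how auditors that neglect small probabilities, including DP-Sniper, can be made to accept overstated claims.

The last two are the closest precedents for Thm. 2. Our construction uses only comparisons, passes on all inputs simultaneously, and comes with an upper bound of matching order in the exponent. We know of no earlier completeness result like Thm. 1.

**Program Analysis.** Chadha, Sistla and Viswanathan [9] decide, for a class of threshold automata, whether some constant multiple of the privacy budget is met. SuperDP [10] gives a sound and complete proof rule for refuting DP. Both need the program text. We instead bound the probability of a witness, independently of how $f$ is computed.

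### B. Technique: From Approximate to Pure Privacy

**Purification.** Mixing with a uniform output, as in Thm. 2(c), is a folklore way to obtain pure DP. It requires $\delta$ to be small relative to the inverse number of outputs, which here can be $1/n!$. Lin et al. [11] develop purification by randomized post-processing, and Zou [12] obtains pure DP for query release through rare Laplace perturbations of the input. These methods change the algorithm. Cor. 2 applies to a narrower class, but leaves the algorithm unchanged and does not depend on the number of outputs.

**Borrowed Tools.** The decomposition in Lem. 1 also underlies the gradual release method of Koufogiannis, Han and Pappas [13]. Step 3 of Lem. 3 is the usual volume bound for covering codes, in the Ulam metric. The sequence $w$ is a mechanical word [14] whose slope varies slowly.

## VII. Conclusion

For comparison-based Laplace algorithms with fixed parameters, an inverse-polynomial cutoff exposes every violation by a fixed margin. When $\lambda\ge100$ and $\lambda\xi\ge48$, the cutoff needed for a factor-3 guarantee is $n^{-\Theta(\lambda\xi)}$.

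Our constants are large and do not justify a practical choice such as $c=0.01$. We leave open the sharp constant in the exponent, and whether the larger exponent of Thm. 1(b) is necessary.

## Appendix

### A. Splitting Laplace Noise

*Proof of Lem. 1.* The characteristic function of $Y$ is

$$\frac1{1+\theta^2s^2}\Big(\theta^2+\frac{1-\theta^2}{1+s^2}\Big)=\frac1{1+s^2}.$$

Given $Y=y$, the variable $Z$ has an atom of mass $\theta e^{|y|-|y|/\theta}$ at $y$. Its remaining mass has density

$$\frac{1-\theta^2}{2\theta}\,e^{-|z|/\theta}\,e^{|y|-|y-z|}.$$

For (i), the atom does not contribute, and the last factor is at most $e^{|y|}$. For (ii), the atom contributes at most $\frac12e^{-t}$. The last factor is at most $e^{|z|}$, so the density contributes at most $\frac32e^{-t}$. □

### B. Doubling

*Proof of Lem. 5.* Set

$$W=\ln(2nL),\qquad t=\frac L{2A},\qquad\gamma=\frac{\ln\Lambda}t,\qquad\gamma'=\gamma-\frac2{\Lambda t}.$$

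Then $t\ge2W\ge2\ell$ and $0<\gamma'<\gamma\le\frac12$. Fix $a$ with $L_a:=-\ln F(a)\le2L$, and $v\in V$. Let $p=\ln F(a)-\ln F(a+v)$, so that $p\le3K$.

**Averaging over Shifts.** Let $\tau$ be the finite measure on $\mathbb R$ with a unit atom at 0 and density $\gamma e^{-|r|+\gamma(|r|-W)}$ on $|r|>W$. Let $D=\operatorname{diag}(\lambda_i)$, and let $Y$ have i.i.d. $\operatorname{Lap}(1)$ entries. For every input $x$, a change of variables gives

$$\int F(x+Dr)\,d\tau^{\otimes n}(r)=\mathbb E\Big[\mathbf 1_{\mathcal C}(x+DY)\prod_ih(Y_i)\Big],\quad h(y)=\int e^{|y|-|y-r|}\,d\tau(r).\tag{7}$$

The function $h$ is even, and direct integration yields

$$h(y)=\begin{cases}1+\frac\gamma{2-\gamma}\big(e^{2(y-W)}+e^{-2W}\big)&0\le y\le W,\\[2pt] e^{\gamma(y-W)}+\frac\gamma{2-\gamma}\big(e^{\gamma(y-W)}+e^{-2W}\big)&y>W.\end{cases}$$

**Upper Bound at $a+v$.** Let $\kappa=1/(2L)=ne^{-W}$ and $s=(1-\kappa)/\gamma>1$. Then

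$$h(y)^s\le\begin{cases}\exp\big(2e^{2(|y|-W)}\big)\le1+7e^{2(|y|-W)}&|y|\le W,\\ e^2\,e^{(1-\kappa)(|y|-W)}&|y|>W.\end{cases}$$

Hence $\mathbb E\,h(Y_i)^s\le1+7e^{-W}+e^2e^{-W}/\kappa\le1+15/n$. By Hölder's inequality and $1/s\le\gamma(1+1/L)$,

$$\int F(a+v+Dr)\,d\tau^{\otimes n}(r)\le F(a+v)\,e^{(L_a+p+15)/s}\le F(a+v)\,e^{\gamma(L_a+38K)}.\tag{8}$$

**Lower Bound at $a$.** Let $\mathcal G=\{r:F(a+Dr)\ge e^{-L}\}$. By Eq. (5), $r\in\mathcal G$ whenever some $y$ satisfies $a+Dy\in\mathcal C$ and $\|y-r\|_\infty\le2t$. Define $h_0$ like $h$, but integrate only over $|y-r|\le2t$. As in Eq. (7),

$$\int_{\mathcal G}F(a+Dr)\,d\tau^{\otimes n}(r)\ge\mathbb E\Big[\mathbf 1_{\mathcal C}(a+DY)\prod_ih_0(Y_i)\Big].$$

For $0\le y\le W+t$, the atom and the range $W<r\le y$ together contribute $e^{\gamma(y-W)_+}$ to $h_0(y)$. For $y>W+t$, the range $y-t\le r\le y$ contributes $(1-1/\Lambda)e^{\gamma(y-W)}\ge e^{\gamma'(y-W)}$. So $h_0(y)\ge e^{\gamma'(|y|-W)_+}$ for all $y$.

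Now suppose $a+Dy\in\mathcal C$, and put $r_i=\operatorname{sign}(y_i)(|y_i|-W)_+$. Eq. (5) gives $F(a+Dr)\ge e^{-AW}$, while the Laplace density gives $F(a)\ge e^{-\|r\|_1}F(a+Dr)$. Therefore $\sum_i(|y_i|-W)_+\ge L_a-AW$, and

$$\int_{\mathcal G}F(a+Dr)\,d\tau^{\otimes n}(r)\ge F(a)\,e^{\gamma'(L_a-AW)}\ge F(a)\,e^{\gamma L_a-\gamma AW-8A/\Lambda}.\tag{9}$$

**Combining the Bounds.** For $r\in\mathcal G$, we have $F(a+Dr)\le e^{P(L)}F(a+v+Dr)$. The terms $\gamma L_a$ in Eqs. (8) and (9) cancel, leaving

$$p\le P(L)+\gamma(AW+38K)+\frac{8A}\Lambda\le P(L)+\frac{4A^2\ln\Lambda+8A}\Lambda\le P(L)+5A^2\frac{\ln\Lambda}\Lambda.\qquad\square$$

### C. Smoothness of the Encoding

*Proof of Lem. 6.* For $s=1$, the left side is at most $\mathbb E\,\chi(j+B_1)$. Let $s\ge2$. Any three consecutive values of $\chi$ include a 1, so conditioning on all but two coins shows that the right side is at least $\frac32$.

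Let $\partial$ denote the forward difference, and let $\zeta(j)$ be the fractional part of $\sum_{0\le i<j}\alpha(i)$, minus $\frac12$. Then $w=\alpha-\partial\zeta$, with $|\zeta|\le\frac12$ and $|\partial\alpha|\le1/(6s_0)$.

Write $\varepsilon_1,\dots,\varepsilon_{s+1}\in\{\pm1\}$ for the coins defining $B_{s+1}$. We have

$$\mathbb E\,\partial^2\zeta(j+B_{s-1})=4\,\mathbb E[\zeta(j+B_{s+1})\,\varepsilon_1\varepsilon_2].$$

By symmetry, we may replace $\varepsilon_1\varepsilon_2$ by the average of all $\binom{s+1}2$ such products, which are orthonormal. By Cauchy–Schwarz, the expression has absolute value at most $2\binom{s+1}2^{-1/2}\le2\sqrt2/s$. The left side of Lem. 6 is therefore at most

$$\frac s2\Big(\frac1{6s_0}+\frac{2\sqrt2}s\Big)\le\frac1{12}+\sqrt2<\frac32.\qquad\square$$
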